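# Random Linear Transforms for Exact Gaussian Channel Simulation in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose an algorithm for exact channel simulation, also called relative entropy coding, in which a sender who knows a distribution $Q$ makes a receiver who knows only a reference $P$ output a sample of $Q$. About $D=\mathrm{KL}(Q\|P)$ bits suffice, but the general methods that attain this length take time exponential in $D$. Finding an efficient method for multivariate Gaussians is a standing problem in learned compression and private learning.

We first treat product distributions on $\{0,1\}^n$. For every $\varepsilon>0$ we obtain an exact code of expected length $D+O_\varepsilon((1+D)^{1/2+\varepsilon})$ and expected running time $O_\varepsilon(n^{1+\varepsilon})$. The guarantee holds for every target, and the redundancy does not depend on $n$. We then extend the code to real-valued coordinates. In particular, the $n$-dimensional Gaussian channel with capacity $I$ is simulated exactly, for every input within the power constraint, with $I+\widetilde O((1+I)^{1/2+\varepsilon})$ bits in time $\widetilde O(n^{1+\varepsilon})$. For the upper quantiles of the message length, the exponent $1/2$ cannot be improved even with unlimited computation. The same method applies to all pairs of diagonal Gaussians and to all discrete memoryless channels.

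## 1 Introduction

Many learning systems need to transmit a random sample. A variational autoencoder compresses an image by sending a draw from a Gaussian posterior (Flamich et al., 2020), and a Bayesian network is compressed by sending a draw of its weights (Havasi et al., 2019). Diffusion codecs send Gaussian perturbations of the data (Theis et al., 2022), and private federated learning sends Gaussian perturbations of gradients (Hegazy et al., 2024; Liu et al., 2024). In each case the sender knows a target $Q$, while both parties know a reference $P$ and share randomness. An exact sample can then be conveyed with $D+O(\log(2+D))$ bits on average, where $D=\mathrm{KL}(Q\|P)$ (Harsha et al., 2010; Li and El Gamal, 2018a).

The obstacle is computation. Agustsson and Theis (2020) give evidence that no efficient algorithm handles all targets. The question is therefore whether one exists for the high-dimensional Gaussian and product targets that occur in applications; see Theis et al. (2022), Flamich (2023), Kobus et al. (2024) and the monograph of Li (2024).

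Most existing solutions are either *selection methods* or *quantization methods*. A selection method scans shared samples of $P$ and sends the index of one of them, which requires about $2^D$ samples. Fast variants are known in dimension one (Flamich, 2023). In high dimension one cuts the vector into blocks and pays an overhead for each block. Polynomial time allows blocks of $O(\log n)$ bits, so the relative overhead decreases only like $\log\log n/\log n$. Quantization methods round the input to a randomly shifted grid. With a random scale they produce exactly Gaussian noise in linear time, but waste a constant number of bits per coordinate (Hegazy et al., 2024). With a random rotation and a better lattice the waste is smaller, but the noise is only approximately Gaussian (Kobus et al., 2024).

More recently, error-correcting codes have been applied to the problem. Sriramu et al. (2024) use polar codes to simulate symmetric binary-output channels with i.i.d. inputs exactly and at the asymptotically optimal rate. Rowan et al. (2026) use polar and multilevel coding for channels with discrete input and continuous output. To our knowledge, no polynomial-time exact code for the Gaussian channel with arbitrary real inputs was known to have redundancy $O(n^{1-c})$ for any $c>0$.

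In this paper we construct such a code for every $c<1/2$. A random linear transform breaks a product distribution into shorter product distributions, most of which are nearly uniform or nearly deterministic. Both kinds are cheap to send, and the others are transformed again. The sender announces which case has occurred, so the receiver needs no information about $Q$.

Our contributions are threefold. *(i)* For every product distribution on bits, the message length is within $O_\varepsilon((1+D)^{1/2+\varepsilon})$ of the log-likelihood ratio of the transmitted sample, in expectation. The main step is an inequality for the square root of the smaller of entropy and divergence. *(ii)* We extend this to real coordinates without losing exactness, and obtain efficient codes for diagonal Gaussians and discrete memoryless channels. *(iii)* For the Gaussian channel we obtain redundancy $\widetilde O((1+I)^{1/2+\varepsilon})$ at every signal-to-noise ratio. This includes the regime $I\ll n$, which arises in privacy and diffusion.

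Section 2 describes the transforms and the algorithm. Section 3 states the results and compares them with earlier work. Section 4 analyzes the redundancy, Section 5 contains all proofs, and Section 6 concludes.

## 2 Methodology

We fix notation and define simulation codes in Section 2.1. Section 2.2 introduces two random transforms, which Section 2.3 assembles into the algorithm.

### 2.1 Preliminaries

#### 2.1.1 Notations

Logarithms are to base two, $h$ is the binary entropy function, and $\oplus$ is addition modulo two. The standard normal density and distribution function are $\varphi$ and $\Phi$. We fix $\varepsilon\in(0,1/4]$ and put $\kappa:=1+\lceil1/\varepsilon\rceil$. The letter $C$ denotes absolute constants, and $C_\varepsilon$ denotes constants that depend only on $\varepsilon$. The notation $\widetilde O$ hides $C_\varepsilon$ and factors logarithmic in $n$ and in the signal-to-noise ratio.

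A *binary instance* of length $m$ is a distribution $Q=\bigotimes_{i=1}^m\mathrm{Ber}(p_i)$. Its reference is always the uniform distribution. With $b_i:=1-2p_i$, its density is $r(y)=\prod_i(1+b_i(-1)^{y_i})$. We write
$$
H(Q):=\sum_i h(p_i),\qquad D(Q):=m-H(Q),\qquad \Delta(Q):=\min\{H(Q),D(Q)\}.
$$
We use the standard inequalities
$$
(1-2p)^2\le2(1-h(p)),\qquad \min\{p,1-p\}\le h(p)\le2\sqrt p. \tag{1}
$$

#### 2.1.2 Simulation Codes

Both parties know $P$ and a random variable $W$ that is independent of the target. The encoder uses $Q$, $W$ and private randomness to produce a binary string $M$. The decoder uses $W$ to read $M$, recognizes where $M$ ends, and outputs $Y$. The code is *exact* if $Y\sim Q$ for every admissible $Q$.

Let $\imath:=\log(dQ/dP)$ and $D:=\mathbb E_Q\,\imath$. We measure an exact code by its *excess*
$$
\mathcal E:=\mathbb E\,\bigl|\,|M|-\imath(Y)\,\bigr| .
$$
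In particular, $\mathbb E|M|\le D+\mathcal E$.

Running times cover both parties. We use the real-number model, in which arithmetic, elementary functions, $\Phi$, $\Phi^{-1}$ and uniform random draws have unit cost. Each call of a subroutine uses its own independent part of $W$.

### 2.2 Random Linear Transforms

**Splitting.** Let $Q$ be a binary instance whose length $m$ is divisible by $\ell$. A shared uniform permutation divides the coordinates into $m/\ell$ ordered blocks of size $\ell$. A shared matrix $G$ is drawn uniformly from the invertible $\ell\times\ell$ matrices over $\mathbb F_2$. For $Y\sim Q$, multiply each block by $G$, and let $U_j\in\{0,1\}^{m/\ell}$ collect the $j$-th bits of the results.

Given the permutation and $G$, the blocks are independent. Hence the conditional law $Q^{(j)}$ of $U_j$ given $U_1,\dots,U_{j-1}$ is again a binary instance. Its parameters are found by enumerating the $2^\ell$ values of each block. The map $Y\mapsto(U_1,\dots,U_\ell)$ is a bijection, so the log-densities $\imath_j$ of the $Q^{(j)}$ satisfy
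$$
\imath(Y)=\sum_{j=1}^{\ell}\imath_j(U_j). \tag{2}
$$

**Folding.** Let $Q$ be a binary instance of length $n$, and let $m<n$. Draw a shared uniform map $g:\{1,\dots,n\}\to\{1,\dots,m\}$, and write $v\circ g:=(v_{g(i)})_{i\le n}$ for $v\in\{0,1\}^m$. Give $(Z,V)\in\{0,1\}^n\times\{0,1\}^m$ the law $2^{-m}Q(z\oplus v\circ g)$. Then $Y:=Z\oplus V\circ g$ has law $Q$ and is independent of the uniform vector $V$.

The density of $Z$ with respect to the uniform distribution is
$$
r_0(z)=2^{-m}\sum_v r(z\oplus v\circ g)=\prod_{c=1}^m\ \frac12\sum_{u\in\{0,1\}}\ \prod_{i:\,g(i)=c}\bigl(1+b_i(-1)^{z_i+u}\bigr).
$$
Thus $Z$ can be sampled, and $r_0$ evaluated, in time $O(n)$. The same factorization shows that the conditional law $Q'$ of $V$ given $Z$ is a binary instance of length $m$, computable in time $O(n)$. Its log-density $\imath'$ satisfies
$$
\imath(Y)=\log r_0(Z)+\imath'(V). \tag{3}
$$

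### 2.3 Main Algorithm

The block size $\ell$ depends only on $\varepsilon$ and is fixed in Section 4.2. The first routine is a rejection sampler with an escape for large likelihood ratios.

**Algorithm 1 (Reject).** The input is a distribution $R$ on $\{0,1\}^m$ with density $r=2^mR$. Put $K(y):=\lceil\log^+r(y)\rceil$ and $J:=\lceil\varepsilon\log m\rceil$.

1. Draw $Y^*\sim R$ privately and set $K:=K(Y^*)$.
2. If $K>J$, send the bit 1 followed by $Y^*$, which is the output.
3. Otherwise send the bit 0. Scan shared uniform strings $Z_1,Z_2,\dots$ and accept $Z_a$ with probability $2^{-K}r(Z_a)\mathbf 1\{K(Z_a)=K\}$. Send the first accepted index $N$ in the Elias gamma code, using at most $2\log N+1$ bits. The output is $Z_N$.

**Algorithm 2 (Tree).** The input is a binary instance $Q$ of length $m=\ell^s$. Two bits announce the first of the following cases that applies.

1. If $H(Q)\le1$, draw $Y\sim Q$ and send its $m$ bits.
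2. If $D(Q)\le1$, run Reject on $Q$.
3. Otherwise split $Q$. For $j=1,\dots,\ell$, compute $Q^{(j)}$ from the earlier outputs and run Tree on it to produce $U_j$. The decoder recovers $Y$ by inverting $G$ and the permutation.

The first case always applies when $m=1$.

**Algorithm 3 (Binary).** The input is a binary instance $Q$ of length $n$ and divergence $D$.

1. Let $m=\ell^s$ be the least power of $\ell$ that is at least $\min\{n,4^{\kappa+1}(1+D)^2\}$. Send $s$ in unary.
2. If $m\ge n$, append $m-n$ fair coordinates, run Tree, and discard them.
3. If $m<n$, fold $Q$. Produce $Z$ by Reject and then $V$ by Tree on $Q'$. The output is $Z\oplus V\circ g$.

Finally, let $P$ be uniform on $[0,1)^n$ and let $Q$ have density $q(y)=\prod_iq_i(y_i)$. Call a dyadic cube $A$ *flat* if $\sup_Aq\le2Q(A)/P(A)$.

**Algorithm 4 (Product).** Start with $A=[0,1)^n$ and repeat the following steps.

1. Send one bit saying whether $A$ is flat.
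2. If it is not, the next binary digits of the $n$ coordinates form a binary instance under $Q(\cdot\mid A)$. Produce them by Binary and replace $A$ by the corresponding subcube.
3. If it is, put $q_A:=q\,P(A)/Q(A)$. Scan shared uniform points $z\in A$ and accept each with probability $q_A(z)/2$. Send the first accepted index in unary, output that point, and stop.

None of the four decoders uses $Q$.

## 3 Theoretical Results and Statements

After stating our assumption, we give the results for product distributions in Section 3.2 and for Gaussians in Section 3.3. Section 3.4 discusses related work and limitations.

### 3.1 Fundamental Assumptions

Binary instances need no assumption. A product reference on $\mathbb R^n$ with continuous marginals becomes uniform after applying its marginal distribution functions, so we consider the following setting.

**Assumption 1.** The reference $P$ is uniform on $[0,1)^n$, and $Q$ has a product density $q$ with $D<\infty$. The encoder can compute, in unit time, the value of $q_i$ at a point and its integral and supremum over a dyadic interval. Let $\tau(y)$ be the least $t\ge0$ for which the dyadic cube of side $2^{-t}$ containing $y$ is flat. The *depth* $B:=1+\mathbb E_Q\,\tau$ is finite.

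Our bounds involve the function
$$
\Gamma(B,D):=B^{1/2-\varepsilon}(B+D)^{1/2+\varepsilon},
$$
which is increasing in each argument, jointly concave and homogeneous of degree one.

### 3.2 Results for Product Distributions

**Theorem 1.** *For every binary instance of length $n$, Algorithm 3 is exact, runs in expected time at most $C_\varepsilon n^{1+\varepsilon}$, and satisfies*
$$
\mathcal E\le C_\varepsilon(1+D)^{1/2+\varepsilon}.
$$

**Theorem 2.** *Under Assumption 1, Algorithm 4 is exact, runs in expected time at most $C_\varepsilon Bn^{1+\varepsilon}$, and satisfies $\mathcal E\le C_\varepsilon\Gamma(B,D)$.*

One consequence is an efficient form of the reverse Shannon theorem of Bennett et al. (2002).

**Corollary 3.** *Fix a discrete memoryless channel of capacity $\mathsf C$. For every input string, $n$ uses of the channel can be simulated exactly with $n\mathsf C+O(n^{1/2+\varepsilon})$ expected bits in expected time $O(n^{1+\varepsilon})$. The constants depend on the channel and on $\varepsilon$.*

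### 3.3 Results for Gaussian Distributions

#### 3.3.1 Upper Bounds

The next theorem covers mean-field posteriors. The decoder knows neither the means nor the variances.

**Theorem 4.** *Let $P=\mathcal N(0,\mathrm{Id}_n)$ and $Q=\bigotimes_i\mathcal N(\mu_i,s_i^2)$ with $s_i>0$. Let $D_i$ be the divergence of coordinate $i$.*

*(i) Put $B_1:=(1+\max_iD_i)\log(2n)$. There is an exact code with $\mathcal E\le C_\varepsilon\Gamma(B_1,D)$ and expected time at most $C_\varepsilon B_1n^{1+\varepsilon}$.*

*(ii) Whatever the sizes of the $D_i$, there is an exact code with*
$$
\mathbb E|M|\le D+C_\varepsilon(1+D)^{2/3+\varepsilon}\log(2n)
$$
*and expected time at most $C_\varepsilon\bigl(D+(1+D)^{1/3}n^{1+\varepsilon}\log(2n)\bigr)$.*

For the Gaussian channel we normalize the noise variance to one. For a public signal-to-noise ratio $\gamma>0$, put
$$
P=\mathcal N(0,(1+\gamma)\mathrm{Id}_n),\qquad I:=\frac n2\log(1+\gamma),\qquad B_0:=\log\bigl(2n(1+\gamma)\bigr).
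$$

**Theorem 5.** *There is a code whose output has law $\mathcal N(x,\mathrm{Id}_n)$ for every input $x\in\mathbb R^n$. If the input $X$ is deterministic or random, is independent of $W$, and satisfies $\mathbb E\|X\|_2^2\le n\gamma$, then*
$$
\mathcal E\le C_\varepsilon\Gamma(B_0,I),\qquad \mathbb E|M|\le I+C_\varepsilon\Gamma(B_0,I),
$$
*and the expected time is at most $C_\varepsilon B_0n^{1+\varepsilon}$.*

For bounded $\gamma$, the expected length is thus $(1+o(1))I$ whenever $I/\log n\to\infty$.

#### 3.3.2 Lower Bound

The following converse is of a standard type; compare Cao et al. (2024). We include it to identify the sense in which Theorem 5 is optimal.

**Proposition 6.** *Let $X\sim\mathcal N(0,\gamma\,\mathrm{Id}_n)$, where $\gamma=\gamma_n$ is bounded and $n\gamma\to\infty$. Put $\sigma^2:=(\log e)^2n\gamma/(1+\gamma)$, which is of order $I$. Every sequence of exact codes for the Gaussian channel satisfies $\mathbb E|M|\ge I$ and*
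$$
\liminf_{n\to\infty}\Pr\bigl(|M|\ge I+u\sigma\bigr)\ge1-\Phi(u)\qquad\text{for all }u>0.
$$
*The code of Theorem 5 satisfies $\mathbb E\bigl||M|-I\bigr|\le\sigma+C_\varepsilon\Gamma(B_0,I)$.*

Every fixed quantile of the length above the median therefore exceeds $I$ by $\Omega(\sqrt I)$ for any code. By Markov's inequality it exceeds $I$ by $\widetilde O(I^{1/2+\varepsilon})$ for ours.

### 3.4 Comments and Discussions

At a fixed signal-to-noise ratio, exact scalar quantization has redundancy of order $n$, and blockwise selection in polynomial time gives about $n\log\log n/\log n$. Theorem 5 gives $\widetilde O(n^{1/2+\varepsilon})$. For discrete channels, Chou et al. (2018) obtain optimal rates with polar codes for i.i.d. inputs, with an error in total variation that vanishes asymptotically. Sriramu et al. (2024) obtain exactness for symmetric binary-output channels. Corollary 3 is exact, applies to every channel and every input, and has an explicit second-order term.

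Several ingredients come from earlier work. Splitting followed by successive sampling is polarization (Arıkan, 2009), as used for compression by Korada and Urbanke (2010) and for exact simulation by Sriramu et al. (2024). That large random matrices bring the scaling exponent of polar codes close to its optimum is due to Fazeli et al. (2021), Guruswami et al. (2020) and Wang and Duursma (2021). The proof of Proposition 9 follows their division into a central regime and two extreme regimes. Sending digits level by level is multilevel coding, used for Gaussian sources by Liu et al. (2021). Dyadic cubes were used for remote sampling by Li and El Gamal (2018b). Folding uses the hashing pattern of CountSketch (Charikar et al., 2002).

What we add is a recursion governed by the realized instance, the square-root inequality for arbitrary non-identical coordinates, and an exact folding step. The first removes the need for a source model or a code designed for the channel. The other two replace the length $n$ by the divergence $D$ in the redundancy.

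The results have three limitations. First, exponential-time codes have *expected* redundancy $O(\log D)$, and we do not know whether polynomial time can achieve $o(\sqrt D)$. Second, our bound on the constant in the running time is doubly exponential in $\varepsilon^{-1}\log(1/\varepsilon)$, so the results are asymptotic. Third, exactness preserves the privacy of the Gaussian mechanism against an observer of $Y$, but we claim no privacy against an observer of $(M,W)$.

## 4 Redundancy Analysis

A message consists of a header and the messages of some subcalls. By (2) and (3), the log-density of the output is the sum of the log-densities in those subcalls. The triangle inequality therefore gives
$$
\mathcal E\le\mathbb E[\text{header length}]+\mathbb E\sum_{\text{subcalls}}\mathcal E(\text{subcall}), \tag{4}
$$
where the excess of each subcall is taken conditionally on the past. We show that each terminal call costs $C_\varepsilon$, and then bound the number of calls.

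### 4.1 Bounding the Cost of a Terminal Call

**Lemma 7.** *Reject is exact and scans at most $4m^\varepsilon$ strings in expectation. Suppose that its input, which may be random, satisfies $\mathbb E\,2^{-m}\sum_zr(z)^\kappa\le A$. Then its excess is at most $14+5\log A+A$.*

**Lemma 8.** *(i) A binary instance with $D(Q)\le1$ satisfies the condition of Lemma 7 with $A=e^{\kappa^2}$.*

*(ii) If $m\ge4^{\kappa+1}D(Q)^2$, the folded density satisfies $\mathbb E_g\,2^{-n}\sum_zr_0(z)^\kappa\le2$.*

### 4.2 Bounding the Number of Calls

Tree splits only when $\sqrt{\Delta(Q)}>1$. The next inequality shows that splitting into $\ell$ instances increases the sum of these square roots by a factor that is only polylogarithmic in $\ell$.

**Proposition 9.** *There is an absolute constant $C_1\ge1$ with the following property. If $\ell\ge2^{10}$ is a power of two and $Q$ is any binary instance of length divisible by $\ell$, then*
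$$
\sum_{j=1}^{\ell}\mathbb E\sqrt{\Delta(Q^{(j)})}\ \le\ \rho\sqrt{\Delta(Q)},\qquad \rho:=C_1(\log\ell)^2 .
$$

We fix $\ell$ to be the least such power of two with $\rho\le\ell^{\varepsilon/2}$.

**Proposition 10.** *Tree is exact, runs in expected time at most $C_\varepsilon m^{1+\varepsilon}$, and has excess at most $C_\varepsilon\bigl(1+m^{\varepsilon/2}\sqrt{\Delta(Q)}\bigr)$.*

### 4.3 Bounding the Depth of Gaussian Targets

**Lemma 11.** *In the setting of Theorem 4, apply $\Phi$ to each coordinate. Then Assumption 1 holds. For $y\in\mathbb R^n$ and $z_i:=(y_i-\mu_i)/s_i$, the value of $\tau$ at the image of $y$ satisfies*
$$
\tau\le C+\log n+\max_i\Bigl[\frac{\log e}{2}y_i^2+\log\max\Bigl\{1+|y_i|,\frac{1+|z_i|}{s_i}\Bigr\}\Bigr]. \tag{5}
$$
*Consequently,*
$$
B\le C\Bigl[\max_i\mu_i^2+\bigl(1+\max_is_i^2\bigr)\log(2n)+\max_i\log^+\frac1{s_i}\Bigr]. \tag{6}
$$

## 5 Proofs

### 5.1 Proofs Related to Section 4.1

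**Proof of Lemma 7.** Condition on $R$. Let $d$ be its divergence from the uniform distribution, and put $\pi_k:=\Pr(K=k)$. Given $K=k\le J$, each candidate is accepted with probability $2^{-k}\pi_k$, and the accepted candidate has law $R(\cdot\mid K(y)=k)$. For $k>J$ the output $Y^*$ has this conditional law as well. Hence the output has law $R$. The expected number of candidates is at most $\sum_{k\le J}2^k\le4m^\varepsilon$.

Comparing with the distribution $(2^{-k-1})_{k\ge0}$ shows that the entropy of $K$ is at most $\mathbb EK+1$. Jensen's inequality then gives
$$
\mathbb E[\log N;\,K\le J]\le\sum_k\pi_k\log(2^k/\pi_k)\le2\,\mathbb EK+1.
$$
Since $-u\log u\le1$ for $u\ge0$, the negative part of $\log r$ has $R$-mean at most one. Thus $\mathbb EK\le d+2$ and $\mathbb E_R|\log r|\le d+2$, and so
$$
\mathcal E\le\mathbb E|M|+\mathbb E_R|\log r|\le5d+14+m\,R(r>2^J).
$$

Put $A_R:=2^{-m}\sum_zr(z)^\kappa=\mathbb E_R\,r^{\kappa-1}$. Jensen's inequality gives $d\le\log A_R$. Markov's inequality gives $R(r>2^J)\le A_R2^{-J(\kappa-1)}\le A_R/m$. Averaging over $R$, with one more use of Jensen's inequality, completes the proof. ∎

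**Proof of Lemma 8.** Put $\beta:=\sum_ib_i^2$. By (1), $\beta\le2D(Q)$.

(i) Since $0\le1\pm b_i\le e^{\pm b_i}$, the moment is at most $\prod_i\cosh(\kappa b_i)\le e^{\kappa^2\beta/2}\le e^{\kappa^2}$.

(ii) Write $r_0^\kappa$ as an average over independent uniform vectors $v^1,\dots,v^\kappa\in\{0,1\}^m$, and put $\mathbf v_c:=(v_c^1,\dots,v_c^\kappa)$. Averaging over $z$ one coordinate at a time gives
$$
2^{-n}\sum_zr_0(z)^\kappa=\mathbb E_{\mathbf v}\prod_{i=1}^n\bigl(1+\psi_i(\mathbf v_{g(i)})\bigr),\qquad
\psi_i(\mathbf u):=\sum_{T}b_i^{|T|}(-1)^{\sum_{a\in T}u_a},
$$
where $T$ runs over the nonempty subsets of $\{1,\dots,\kappa\}$ of even size. Each factor $1+\psi_i$ is nonnegative, being an average of nonnegative products. Moreover, $\psi_i$ has mean zero and $|\psi_i|\le2^\kappa b_i^2$.

Let $\Psi:=\sum_i\psi_i$. The values $g(i)$ are independent, so the mean over $g$ equals
$$
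\mathbb E_{\mathbf v}\prod_i\Bigl(1+\frac1m\sum_c\psi_i(\mathbf v_c)\Bigr)
\le\mathbb E_{\mathbf v}\exp\Bigl(\frac1m\sum_c\Psi(\mathbf v_c)\Bigr)
\le\exp\Bigl(\frac{4^\kappa\beta^2}{2m}\Bigr)\le e^{1/2}.
$$
The second inequality is Hoeffding's lemma, applied to the independent centered variables $\Psi(\mathbf v_c)\in[-2^\kappa\beta,2^\kappa\beta]$. ∎

### 5.2 Proofs Related to Section 4.2

We use Maclaurin's inequality in the following form. If $a_1,\dots,a_m\ge0$ and $S$ is a uniform $j$-element subset of $\{1,\dots,m\}$, then
$$
\mathbb E\prod_{i\in S}a_i\le\Bigl(\frac1m\sum_ia_i\Bigr)^j. \tag{7}
$$

**Proof of Proposition 9.** Put
$$
\bar h:=H(Q)/m,\qquad \eta:=\min\{\bar h,1-\bar h\},\qquad \lambda:=\ell\eta,\qquad \Lambda:=40\log\ell.
$$
Then $\Lambda$ is an integer smaller than $\ell$.

Let $S$ be a uniform ordered $\ell$-tuple of distinct coordinates and let $Y\sim Q$, with $S$, $Y$ and $G$ independent. Let $G_k$ consist of the first $k$ rows of $G$. Writing $\mathsf H$ for Shannon entropy, define
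$$
h_j:=\mathsf H\bigl((GY_S)_j\mid G_{j-1}Y_S,G,S\bigr),\qquad \eta_j:=\min\{h_j,1-h_j\}.
$$
The chain rule gives $\sum_jh_j=\ell\bar h$, and hence $\sum_j\eta_j\le\lambda$.

Every block of the split is distributed as $S$, so $\mathbb EH(Q^{(j)})=(m/\ell)h_j$. By concavity, $\mathbb E\sqrt{\Delta(Q^{(j)})}\le\sqrt{(m/\ell)\eta_j}$. Since $\Delta(Q)=(m/\ell)\lambda$, it suffices to prove
$$
\sum_j\sqrt{\eta_j}\le C\Lambda^2\sqrt\lambda. \tag{8}
$$

We shall find a set $\mathcal J\subset\{1,\dots,\ell\}$ with
$$
|\mathcal J|\le3\Lambda^2(1+\sqrt\lambda),\qquad \sum_{j\notin\mathcal J}\eta_j\le C\eta. \tag{9}
$$
This implies (8). Indeed, by the Cauchy–Schwarz inequality, the indices outside $\mathcal J$ contribute at most $\sqrt{C\ell\eta}=\sqrt{C\lambda}$. Those in $\mathcal J$ contribute at most $\min\{|\mathcal J|,\sqrt{|\mathcal J|\lambda}\}$. This is at most $6\Lambda^2\sqrt\lambda$, by the first term if $\lambda\ge1$ and by the second if $\lambda<1$.

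For a fixed nonzero $v$, both $Gv$ and $G^\top v$ are uniform on the nonzero vectors. In particular,
$$
\Pr(G_kv=0)\le2^{-k}. \tag{10}
$$
We prove (9) in three cases.

*Case 1: $\eta\ge\ell^{-10}$.* Let $Q_i$ be the $i$-th marginal of $Q$. Put $\xi_i:=-\log Q_i(Y_i)$ and $\Sigma:=\sum_{i\in S}\xi_i$, so that $\mathbb E\Sigma=\ell\bar h$. Let $\xi$ denote $\xi_i$ at an independent uniform index. Choose $a\in\{0,1\}$ with $|\bar h-a|=\eta$. We claim that
$$
\mathbb E\bigl[(\xi-a)^2\,2^{|t(\xi-a)|}\bigr]\le C\Lambda\eta\qquad\text{for }|t|\le1/\Lambda. \tag{11}
$$

Suppose first that $a=1$. The function
$$
p\mapsto\sum_{u\in\{p,1-p\}}u\,\log^2(2u)\,2^{|\log(2u)|/2}
$$
is bounded on $[0,1]$ and is $O((1-2p)^2)$ near $p=1/2$. By (1) it is at most $C(1-h(p))$. Averaging over the coordinates gives (11).

Suppose next that $a=0$. On $\{\xi\le\Lambda\}$ the integrand is at most $2\Lambda\xi$, which has mean $2\Lambda\eta$. For each coordinate, an outcome with $\xi_i=x>\Lambda$ has probability $2^{-x}$. It therefore contributes at most $x^22^{-x/2}\le C2^{-\Lambda/4}=C\ell^{-10}\le C\eta$. This proves (11).

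Combining (11) with $e^u\le1+u+u^2e^{|u|}/2$ gives $\mathbb E\,2^{t(\xi-\bar h)}\le\exp(Ct^2\Lambda\eta)$ for $|t|\le1/\Lambda$. Now fix $t:=1/(\Lambda(1+\sqrt\lambda))$. The $Y_i$ are independent, so (7) yields
$$
\mathbb E\,2^{\pm t(\Sigma-\ell\bar h)}\le\exp(Ct^2\Lambda\lambda)\le C. \tag{12}
$$

Given $S$ and $Y_S=y$, consider the mass of $\{y':G_ky'=G_ky\}$ under the law of the block. By (10), its mean over $G$ is at most $2^{-\Sigma}+2^{-k}$. Jensen's inequality therefore gives
$$
\sum_{j\le k}h_j=\mathsf H(G_kY_S\mid G,S)\ge-\mathbb E\log\bigl(2^{-\Sigma}+2^{-k}\bigr).
$$
Subtracting this from $k$ and from $\mathbb E\Sigma$, respectively, we obtain
$$
\sum_{j\le k}(1-h_j)\le\mathbb E\log(1+2^{k-\Sigma}),\qquad
\sum_{j>k}h_j\le\mathbb E\log(1+2^{\Sigma-k}). \tag{13}
$$

Since $0<t\le1$, we have $\log(1+x)\le t^{-1}\log(1+x^t)\le2x^t/t$ for $x\ge0$. Put $w:=\Lambda/t=\Lambda^2(1+\sqrt\lambda)$. Apply the first bound in (13) with $k=\lfloor\ell\bar h-w\rfloor$ and the second with $k=\lceil\ell\bar h+w\rceil$. If $k$ falls outside $\{0,\dots,\ell\}$, the corresponding sum is empty. By (12), each of the two sums is at most
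$$
Ct^{-1}2^{-tw}\le C\Lambda(1+\sqrt\ell)\,\ell^{-40}\le C\eta.
$$
At most $2w+2$ indices occur in neither sum. Taking these as $\mathcal J$ proves (9).

*Case 2: $\eta=1-\bar h<\ell^{-10}$.* Take $k=\ell-\Lambda$. Given $G$ and $S$, Parseval's identity expresses the $\chi^2$-divergence of $G_kY_S$ from the uniform distribution as
$$
\sum_{u\ne0}\Bigl(\mathbb E_Y(-1)^{\langle G_k^\top u,\,Y_S\rangle}\Bigr)^2.
$$
Its mean over $G$ is
$$
\frac{2^k-1}{2^\ell-1}\Bigl(\prod_{i\in S}(1+b_i^2)-1\Bigr).
$$
Using $\mathrm{KL}\le2\chi^2$ together with (7) and (1), we get
$$
\sum_{j\le k}(1-h_j)\le2\cdot2^{-\Lambda}\bigl((1+2\eta)^\ell-1\bigr)\le8\lambda\ell^{-40}\le\eta.
$$
Thus (9) holds with $\mathcal J=\{k+1,\dots,\ell\}$.

*Case 3: $\eta=\bar h<\ell^{-10}$.* Take $k=\Lambda$, and fix a most likely value of each coordinate. Let $F$ be the event that $Y_S$ differs from these values in at least three places. By a union bound, (7) and (1),
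$$
\theta:=\Pr(F)\le\binom\ell3\eta^3\le\lambda^3.
$$

Call $G$ *bad* if the kernel of $G_k$ contains a nonzero vector of weight at most four. By (10), this has probability at most $\ell^42^{-\Lambda}=\ell^{-36}$. For bad $G$, the conditional entropy of $Y_S$ given $G_kY_S$ and $S$ is at most $\mathsf H(Y_S\mid S)=\lambda$. For any other $G$, the pair $(G_kY_S,S)$ determines $Y_S$ outside $F$, so this entropy is at most $h(\theta)+\ell\theta$. Using (1) and $\lambda<\ell^{-9}$, we get
$$
\sum_{j>k}h_j=\mathsf H(Y_S\mid G_kY_S,G,S)\le\ell^{-36}\lambda+(2+\ell)\lambda^{3/2}\le2\eta.
$$
Thus (9) holds with $\mathcal J=\{1,\dots,k\}$. ∎

**Proof of Proposition 10.** We prove exactness by induction on $s$. The first two cases of Algorithm 2 are exact by construction and by Lemma 7. In the third case each subcall uses fresh randomness. Given the past, its output therefore has law $Q^{(j)}$. So the permutation, $G$ and $(U_1,\dots,U_\ell)$ have the joint law described in Section 2.2. In particular $Y\sim Q$, and Proposition 9 applies to the instances that the algorithm actually generates.

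In the first case, $|M|-\imath(Y)=2-\log Q(Y)$ is nonnegative and has mean $2+H(Q)\le3$. In the second case, Lemmas 7 and 8(i) bound the excess by a constant depending on $\varepsilon$. Let $c\ge3$ bound both. We claim that
$$
\mathcal E\le c\bigl(1+\ell(\rho^s-1)\sqrt{\Delta(Q)}\bigr).
$$
This is clear in the first two cases. In the third case $\Delta(Q)>1$. By (4), the induction hypothesis and Proposition 9,
$$
\mathcal E\le2+c\ell+c\ell(\rho^{s-1}-1)\rho\sqrt{\Delta(Q)}
\le c+c\ell(1+\rho^s-\rho)\sqrt{\Delta(Q)}.
$$
The claim follows because $\rho\ge2$. The stated bound follows because $\rho^s\le m^{\varepsilon/2}$.

The instances at each level of the recursion have total length at most $m$, so all splits together take time $C_\varepsilon m(s+1)$. The terminal instances have total length $m$. By Lemma 7, one of length $m'$ takes expected time $O((m')^{1+\varepsilon})$. Summing proves the time bound. ∎

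### 5.3 Proofs Related to Section 4.3

**Proof of Lemma 11.** We have
$$
\ln q_i(\Phi(y_i))=\tfrac12y_i^2-\tfrac12z_i^2-\ln s_i. \tag{14}
$$
This is a polynomial of degree at most two in $y_i$, so its supremum over an interval, which may be infinite, is computable in constant time. Integrals of $q_i$ are differences of values of $\Phi$.

Put
$$
\delta_i:=\frac1{8n}\min\Bigl\{\frac1{1+|y_i|},\frac{s_i}{1+|z_i|}\Bigr\}.
$$
Moving $y_i$ by at most $\delta_i$ changes each of $y_i^2/2$ and $z_i^2/2$ by at most $1/(8n)$. On the image of the box $\prod_i[y_i-\delta_i,y_i+\delta_i]$, the density $q$ therefore varies by a factor of at most $e^{1/2}<2$. Every dyadic cube inside this image is flat.

We also have $\varphi\ge\varphi(y_i)/2$ on the $i$-th interval. Its image thus contains all points within $\delta_i\varphi(y_i)/2$ of $\Phi(y_i)$. Hence $\tau\le t$ whenever $2^{-t}\le\min_i\delta_i\varphi(y_i)/2$, which gives (5).

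Under $Q$ the $z_i$ are standard normal, so $\mathbb E\max_iz_i^2\le C\log(2n)$. Together with $y_i^2\le2\mu_i^2+2s_i^2z_i^2$, this gives (6). ∎

### 5.4 Proofs Related to Section 3.2

**Proof of Theorem 1.** By construction, $m\le\ell n$ and $m\le C_\varepsilon(1+D)^2$. The header has at most $C_\varepsilon\log(2+D)$ bits.

If $m\ge n$, padding changes neither $\imath$ nor $D$. Proposition 10 then gives all the assertions, since $m^{\varepsilon/2}\sqrt D\le C_\varepsilon(1+D)^{1/2+\varepsilon}$.

If $m<n$, then $m\ge4^{\kappa+1}(1+D)^2$. By Lemmas 7 and 8(ii), $Z$ is produced exactly, with excess at most $21$ and in expected time $O(n^{1+\varepsilon})$. Taking expectations in (3) and using the nonnegativity of divergence gives $\mathbb ED(Q')\le D$. By Proposition 10 and Jensen's inequality, $V$ is produced exactly with expected excess at most $C_\varepsilon(1+m^{\varepsilon/2}\sqrt D)$, in expected time at most $C_\varepsilon n^{1+\varepsilon}$. Now apply (4). ∎

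**Proof of Theorem 2.** By Theorem 1 and induction on the level, a dyadic cube $A$ with no flat strict ancestor is visited with probability $Q(A)$. Since $B<\infty$, the maximal flat cubes partition a set of full $Q$-measure. Within such a cube the rejection step returns a sample of $Q(\cdot\mid A)$. Thus $Y\sim Q$, and Binary is called $\tau=\tau(Y)$ times.

Let $\imath_t$ and $D_t$ be the realized log-density and the divergence in the call at level $t$. Telescoping gives
$$
\imath(Y)=\sum_{t<\tau}\imath_t+\log q_A(Y).
$$
For each integer $T$, the chain rule identifies $\mathbb E\sum_{t<\min\{\tau,T\}}D_t$ with the divergence between $Q$ and $P$ on a finite partition. This is at most $D$. By monotone convergence, $\mathbb E\sum_{t<\tau}D_t\le D$.

The flags use $B$ bits in expectation. The final index is geometric with mean two. Also $\mathbb E|\log q_A(Y)|\le2$, because $q_A\le2$ on $A$ and the negative part has mean at most one. Put $a:=1/2+\varepsilon$. By Theorem 1 and Hölder's inequality,
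$$
\mathcal E\le B+4+C_\varepsilon\,\mathbb E\sum_{t<\tau}(1+D_t)^a
\le B+4+C_\varepsilon(\mathbb E\tau)^{1-a}(\mathbb E\tau+D)^a\le C_\varepsilon\Gamma(B,D).
$$
Each level takes conditional expected time at most $C_\varepsilon n^{1+\varepsilon}$, which proves the time bound. ∎

**Proof of Corollary 3.** Let $P_*$ be the capacity-achieving output distribution. It is classical that every row of the channel has divergence at most $\mathsf C$ from $P_*$. In particular, $P_*$ gives mass at least some $p_*>0$ to every reachable symbol.

Represent each symbol by a subinterval of $[0,1)$ whose length is its $P_*$-mass, and spread its target mass uniformly over that interval. For every input string this gives a product density with $D\le n\mathsf C$.

A dyadic cube of side $2^{-t}$ around $y$ is flat if each $y_i$ is farther than $2^{-t}$ from the endpoints of its interval. Hence $Q(\tau>t)\le2^{1-t}n/p_*$, and $B\le\log(n/p_*)+C$. Apply Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$, and output the symbols whose intervals contain the decoded coordinates. ∎

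### 5.5 Proofs Related to Section 3.3

**Proof of Theorem 4.** We have
$$
D_i=\frac{\log e}2\bigl(\mu_i^2+s_i^2-1-\ln s_i^2\bigr).
$$
Each of $\mu_i^2$, $s_i^2$ and $\log^+(1/s_i)$ is therefore at most $C(1+D_i)$. By (6), $B\le CB_1$, and Theorem 2 gives (i).

For (ii), call coordinate $i$ *heavy* if $D_i>(1+D)^{1/3}$. There are at most $(1+D)^{2/3}$ heavy coordinates, and the encoder lists them using $C(1+D)^{2/3}\log(2n)$ bits. It sends the other coordinates by (i), with $B_1\le2(1+D)^{1/3}\log(2n)$. Their redundancy is at most $C_\varepsilon(1+D)^{2/3+\varepsilon}\log(2n)$.

Each heavy coordinate is sent separately. The encoder draws a private sample and finds the maximal flat interval containing its image under $\Phi$. It sends $\tau+1$ in the gamma code, sends the $\tau$ digits of the interval, and performs the last step of Algorithm 4. This is exact because each maximal flat interval is chosen with its target probability.

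By (5) with $n=1$ and by (14),
$$
\tau-\imath\le C+\frac{\log e}{2}z_i^2+\log\max\{s_i(1+|y_i|),\,1+|z_i|\}.
$$
Jensen's inequality gives $\mathbb E\tau\le D_i+C\log(2+D_i)$. The coordinate therefore costs at most $D_i+C\log(2+D)$ bits and $C(1+D_i)$ time in expectation. Summing over the heavy coordinates proves (ii). ∎

**Proof of Theorem 5.** We flatten the input as in Ailon and Chazelle (2009). Let $O$ multiply the coordinates by shared independent random signs and then apply the orthonormal discrete cosine transform. Both $O$ and $O^\top$ can be applied in time $O(n\log(2n))$.

The entries of the transform are at most $\sqrt{2/n}$ in absolute value. Each coordinate of $Ox$ is thus sub-Gaussian with variance proxy $2\|x\|_2^2/n$, and
$$
\mathbb E\|Ox\|_\infty^2\le C\|x\|_2^2\log(2n)/n.
$$

Given $O$, run Algorithm 4 on the Gaussian target with $\mu=Ox/\sqrt{1+\gamma}$ and $s_i^2=1/(1+\gamma)$. Multiply the resulting Gaussian vector by $\sqrt{1+\gamma}\,O^\top$. The output has law $\mathcal N(x,\mathrm{Id}_n)$, and this change of variables preserves the log-density. The divergence is
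$$
D(x)=I+\frac{\log e}2\cdot\frac{\|x\|_2^2-n\gamma}{1+\gamma},
$$
so $\mathbb ED(X)\le I$. By (6), the depth has mean at most $CB_0$ over $X$ and $O$. The assertions follow from Theorem 2 and the concavity and monotonicity of $\Gamma$. ∎

**Proof of Proposition 6.** Write $\mathsf I$ for mutual information. The messages are prefix-free given $W$, and $W$ is independent of $X$. Hence
$$
\mathbb E|M|\ge\mathsf H(M\mid W)\ge\mathsf I(X;M,W)\ge\mathsf I(X;Y)=I.
$$

Let $\imath(x;y)$ be the log-density of $\mathcal N(x,\mathrm{Id}_n)$ with respect to $P$. Then
$$
\imath(X;Y)-I=\frac{\log e}2\sum_{i=1}^n\Bigl(\frac{Y_i^2}{1+\gamma}-(Y_i-X_i)^2\Bigr).
$$
Factoring each difference of squares shows that this has the law of $\sigma n^{-1/2}\sum_i\zeta_i\zeta_i'$, where the $\zeta_i$ and $\zeta_i'$ are independent standard normal variables. So $(\imath(X;Y)-I)/\sigma$ has mean zero and variance one, and it converges in law to $\mathcal N(0,1)$. Together with Theorem 5, this proves the last assertion.

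For each fixed $y$ we have $\mathbb E_X2^{\imath(X;y)}=1$. Given $W$, messages shorter than $t$ produce fewer than $2^{t+1}$ possible outputs, and this set of outputs does not depend on $X$. Markov's inequality and a union bound give
$$
\Pr\bigl(\imath(X;Y)\ge t+\sqrt\sigma\bigr)\le\Pr(|M|\ge t)+2^{1-\sqrt\sigma}.
$$
Take $t=I+u\sigma$ and let $n\to\infty$. ∎

## 6 Conclusion

We have shown that the Gaussian channel can be simulated exactly, for arbitrary inputs, in almost linear time and at the optimal first-order rate. The second-order term has the best possible exponent for the upper quantiles of the message length, up to an arbitrarily small $\varepsilon$. The same algorithm handles discrete memoryless channels and diagonal Gaussian posteriors.

Three questions remain open: whether polynomial time permits expected redundancy $o(\sqrt D)$, whether small matrices give comparable guarantees with practical constants, and whether an efficient code exists for Gaussian targets whose full covariance is known only to the encoder.
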